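# A Sample-Size Threshold for Robustness under On-Manifold Inseparability

Claude

*Autonomous unpublished manuscript*

## Abstract

Haldar, Xing, Song and Lin (2024) study classes that overlap on a $d$-dimensional manifold and are separated only by an off-manifold feature of small size $\sigma$. They trace adversarial vulnerability to slow convergence and expect long training to remove it. We ask whether this remains true for a two-layer ReLU network and a finite sample, where the overlap can be memorized. For overlap probability $\nu$ and $d\ge3$, the answer changes at the sample size

$$n^*\asymp \nu^{-(d+1)/(d+3)}\,\sigma^{-2d/(d+3)} .$$

Below $cn^*$, every maximum margin network misclassifies a constant fraction of the overlap. Above $Cn^*$, for a discrete off-manifold feature, the maximum margin network is unique, depends on that feature alone, and has zero adversarial risk at every attainable radius. Adversarial training constraints leave the threshold unchanged. For fixed $\nu$, the same power of $\sigma$ governs gradient flow on both layers of a finite network at all large times.

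## 1 Introduction

Haldar et al. (2024) explain adversarial vulnerability through optimization. When the high-variance features do not separate the classes, the optimal classifier needs the low-variance ones. First-order methods learn these at a speed set by the variance ratio $\kappa$. The authors analyze linear models and the population loss, and they expect a converged ReLU network to be robust because of its bias toward large margins.

A ReLU network trained on a finite sample has an option that these models lack. With high-variance features alone, the overlap looks like label noise, and the network can fit that noise. In their example of birds and insects, it can memorize each ambiguous wing length and never look at the beak. This suggests the following question.

*If training time is unlimited, how many samples does a network need before it stops memorizing the overlap and uses the off-manifold feature?*

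We answer it up to constant factors.

**Theorem 1.1 (Informal version of Theorem 4.1).** *The maximum margin network passes from a constant error rate on the overlap to exact recovery of the optimally robust classifier within a constant-factor window around $n^*\asymp\nu^{-(d+1)/(d+3)}\kappa^{d/(d+3)}$.*

**Theorem 1.2 (Informal version of Theorem 4.2).** *Fix $\nu$. With far fewer than $\kappa^{d/(d+3)}$ samples, gradient flow keeps a constant error however long it runs. With far more, it becomes robust.*

The data are linearly separable, so a halfspace could be learned from a number of samples independent of $\kappa$. The threshold comes from the network's implicit bias.

## 2 Related Works

**Manifolds and vulnerability.** Melamed et al. (2023) and Haldar, Xing and Song (2024) derive vulnerability from redundant dimensions. Our lower bound needs only one off-manifold coordinate, and that coordinate determines the label. Sagawa et al. (2020) show that a minimum-norm linear model may prefer memorizing a minority group to using the correct feature. We borrow their idea of comparing the two costs. They memorize with high-dimensional noise, whereas here the nonlinearity does it in fixed dimension.

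**Implicit bias and sample complexity.** On data with linear margin $\sigma$, the bound of Wei et al. (2019) for the maximum margin network asks for about $\kappa=\sigma^{-2}$ samples. For gradient flow, the bounds of Telgarsky (2022) ask for about $\kappa$ samples at one selected time and $\kappa^2$ at all later times. Those bounds are dimension-free. In fixed dimension we reduce both to $\kappa^{d/(d+3)}$ and prove a matching lower bound. Our dynamical argument combines the comparator method of Ji and Telgarsky (2020) with the margin monotonicity of Lyu and Li (2020).

**Memorization.** Bubeck et al. (2020) show that memorization needs total weight about $\sqrt n$ in high dimension. The exponent $(d+3)/(2d)$ is known from zonoid approximation (Matoušek, 1996) and from the $L^2$ entropy of shallow networks (Siegel and Xu, 2024). Lemma A.3 adapts their multiscale method to obtain pointwise tails. Lemma A.1 uses the Radon transform view of Ongie et al. (2020) and nearest-neighbor bumps as in Rakhlin and Zhai (2019). Harmful interpolation has been shown for univariate ReLU networks (Kornowski et al., 2023) and in Sobolev spaces (Karhadkar et al., 2026). Those two works study noisy labels, with no separating feature to recover.

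**Exact recovery.** Wang et al. (2022) use dual certificates to recover planted models in ReLU regression with Gaussian inputs. We also use a certificate. Ours is a mixture of local ones, with weights that decay doubly exponentially toward the boundary of the overlap.

## 3 Problem Setup

### 3.1 Notation

Write $\phi(z)=\max(z,0)$, $\tilde x=(x,1)$, $\Omega=[-1,1]^d$, and $|\cdot|$ for the Euclidean norm. Throughout,

$$d\ge3,\qquad \alpha=\frac{d+3}{2d}\in\left(\tfrac12,1\right],$$

and $\delta\in(0,1)$ is a fixed failure probability. Positive constants $c,C$ may change from line to line.

### 3.2 Assumption on Data Distribution

We use the two-box model of Haldar et al. (2024). The label $y$ is uniform on $\{\pm1\}$, and $x=(x_\parallel,x_\perp)\in\mathbb R^d\times\mathbb R^g$ with $D=d+g$. Given $y$, the component $x_\parallel$ is uniform on $y\cdot[-k,1-k]^d$, where $0<k\le1/2$. The boxes overlap in $O=[-k,k]^d$, which has probability $\nu=(2k)^d$. Given $x_\parallel\in O$, the label is a fair coin independent of $x_\parallel$.

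For a unit vector $e$ and $\sigma,\beta\in(0,1]$, we assume that almost surely

$$|x_\perp|\le\sigma,\qquad y\,e\cdot x_\perp\ge\beta\sigma .$$

Thus $\sigma$ bounds the whole off-manifold component, including its class means, and $\kappa=\sigma^{-2}$ plays the role of the variance ratio. The case $\beta=1$ is the *discrete feature* $x_\perp=y\sigma e$.

The adversarial risk is

$$\mathcal R_\epsilon(f)=P\big(\exists x':|x'-x|\le\epsilon,\ yf(x')\le0\big).$$

Every $f$ has $\mathcal R_\sigma(f)\ge\nu/2$, because an attacker can erase $x_\perp$. So only radii below $\sigma$ are attainable.

### 3.3 Models

A network is a finite sum $f(x)=\sum_j a_j\phi(w_j\cdot\tilde x)$, and its *cost* is $\sum_j|a_j||w_j|$. Let $\mathcal F(B)$ be the set of networks of cost at most $B$. They are $B$-Lipschitz.

A network *fits* the i.i.d. sample $(x_i,y_i)_{i\le n}$ if $y_if(x_i)\ge1$ for all $i$. A *maximum margin network* is a fitting network of least cost. One exists by compactness and Carathéodory's theorem. By homogeneity, minimizing the cost is equivalent to minimizing $|a|^2+\|W\|_F^2$.

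For gradient flow we take width $m$, independent $w_j(0)$ uniform on the unit sphere, and any $|a(0)|\le1$, such as $a_j(0)=\pm m^{-1/2}$. With $\ell(z)=\log(1+e^{-z})$, $z_i=y_if(x_i)$ and $L=\frac1n\sum_i\ell(z_i)$, a flow is any locally absolutely continuous solution on $[0,\infty)$ of

$$\dot a_j=\frac1n\sum_i|\ell'(z_i)|\,y_i\,\phi(w_j\cdot\tilde x_i),\qquad \dot w_j=\frac{a_j}n\sum_i|\ell'(z_i)|\,y_i\,s_{ij}\,\tilde x_i,$$

where $s_{ij}\in\partial\phi(w_j\cdot\tilde x_i)$.

## 4 Main Results

### 4.1 Motivation

Reading the off-manifold feature costs about $1/\sigma$. Memorizing the $\nu n$ ambiguous points turns out to cost about $(\nu n)^\alpha/k$. The two costs balance at

$$n^*:=\nu^{-1}(k/\sigma)^{1/\alpha}\asymp\nu^{-(d+1)/(d+3)}\kappa^{d/(d+3)}.$$

This comparison is only a heuristic, for two reasons.

First, a memorizing network might stay near zero except for narrow spikes at the sample. A faint off-manifold signal could then still classify test points correctly. We show that such spikes cost too much.

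Second, a neuron that reads $x_\perp$ can be tilted along the manifold at only second-order cost. A mixed strategy might therefore beat both pure ones. Our certificate excludes every such mixture above the threshold.

### 4.2 Theorems

**Theorem 4.1 (Memorization or exact recovery).** *Fix $K\ge1$. There are $c,C$, depending only on $d,\delta,K$, such that each of the following holds with probability at least $1-\delta$.*

*(a) If $C/\nu\le n\le cn^*$, every fitting network whose cost is at most $K$ times the minimum has $\mathcal R_0(f)\ge c\nu$.*

*(b) If $\beta=1$, $\sigma\le ck$ and $n\ge Cn^*$, every maximum margin network equals, on all of $\mathbb R^D$,*

$$f^*_\sigma(x)=\frac{\phi(e\cdot x_\perp+\sigma)-\phi(\sigma-e\cdot x_\perp)}{2\sigma}.$$

*In particular, its risk $\mathcal R_\epsilon$ is zero for every $\epsilon<\sigma$.*

**Effect of $\nu$.** A smaller overlap lowers the error floor, but it raises the number of samples needed to leave that floor. The constants do not depend on $g$.

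**Theorem 4.2 (Gradient flow).** *Let $B_n=\min(n^\alpha,1/\sigma)$. There are $c,C$, depending only on $d,g,k,\beta,\delta$, with the following property. If $n\ge C$ and $m\ge CB_n^2\log^2n$, then with probability at least $1-\delta$ every flow has a finite time $t_0$ such that for all $t\ge t_0$:*

*(a) $f_t$ classifies the sample correctly, and $f_t/\min_iy_if_t(x_i)$ has cost at most $CB_n$. No network of cost $cB_n$ fits the sample.*

*(b) If $n\le c\kappa^{d/(d+3)}$, then $\mathcal R_0(f_t)\ge c$.*

*(c) $\displaystyle\mathcal R_{c\sigma}(f_t)\le C\sqrt{\frac{\kappa^{d/(d+3)}+\log n}{n}}$.*

**Convergence does not suffice.** In case (b) the network separates the sample and keeps a margin within a constant factor of the global optimum. Its error nevertheless persists forever. Neither theorem assumes that the flow converges in direction.

## 5 Towards a Lower Threshold

**Adversarial training.** Haldar et al. (2024) suggest that adversarial training helps by increasing the off-manifold variance. Its maximum margin version does not lower the sample threshold.

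**Corollary 5.1.** *Let $0\le\epsilon\le\sigma/2$, and redefine fitting to mean $y_if(x')\ge1$ whenever $|x'-x_i|\le\epsilon$. Then Theorem 4.1 still holds, with the infimum of the cost in (a) and with $f^*_{\sigma-\epsilon}$ in (b).*

The reason is that a memorizing network of cost $o(1/\sigma)$ is already robust on the training set.

**Rescaling.** Suppose the decomposition is known and $x_\perp$ is divided by $\sigma$ before training. Theorem 4.2(c) then applies with $\kappa=1$. In the original coordinates it gives $\mathcal R_{c\sigma}\le C\sqrt{\log n/n}$. Preconditioning the inputs therefore has a statistical benefit, in addition to the speed-up sought by Haldar et al. (2024).

## 6 Discussion and Conclusion

On-manifold inseparability creates a statistical obstacle as well as an optimization one. Below $n^*$, margin maximization itself prefers to memorize the overlap. Above a constant multiple of $n^*$, it recovers a discrete separating feature exactly.

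Our proofs cover depth two, a flat manifold and $d\ge3$. Exact recovery and the explicit dependence on $\nu$ concern the global maximum margin problem. For gradient flow we prove the power of $\kappa$, with constants that depend on $\nu$ and $g$. Deeper networks, curved manifolds and discrete steps are not treated here.

## References

- Bubeck, Eldan, Lee, Mikulincer (2020). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
- Haldar, Xing, Song (2024). Effect of ambient-intrinsic dimension gap on adversarial vulnerability. AISTATS.
- Haldar, Xing, Song, Lin (2024), cited as Haldar et al. Adversarial vulnerability due to on-manifold inseparability. arXiv:2410.06921.
- Ji, Telgarsky (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR.
- Karhadkar, Sietsema, Needell, Montúfar (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
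- Kornowski, Yehudai, Shamir (2023). From tempered to benign overfitting in ReLU neural networks. arXiv:2305.15141.
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- Matoušek (1996). Improved upper bounds for approximation by zonotopes. Acta Mathematica.
- Melamed, Yehudai, Vardi (2023). Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. NeurIPS.
- Ongie, Willett, Soudry, Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR.
- Rakhlin, Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT.
- Sagawa, Raghunathan, Koh, Liang (2020). An investigation of why overparameterization exacerbates spurious correlations. ICML.
- Siegel, Xu (2024). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. Foundations of Computational Mathematics.
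- Telgarsky (2022). Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789.
- Wang, Hua, Candès, Pilanci (2022). Overparameterized ReLU neural networks learn the simplest models: neural isometry and exact recovery.
- Wei, Lee, Liu, Ma (2019). Regularization matters: generalization and optimization of neural nets vs their induced kernel. NeurIPS.

## A Proofs

When we intersect a bounded number of events, we apply the lemmas with a fixed fraction of $\delta$.

### A.1 Cost of Memorization

For points $x_i\in\mathbb R^p$ and $q\in\mathbb R^n$, put $G_q(w)=\sum_iq_i\phi(w\cdot\tilde x_i)$. Let $\|G_q\|$ be its $L^2$ norm for the uniform probability on the sphere $S^p$.

**Lemma A.1.** *Let the $x_i$ be distinct with $|x_i|\le R$. Let $r_i\le\rho_i$ be the distances from $x_i$ to its nearest and second nearest neighbors, truncated at $1$. Then*

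$$\|G_q\|^2\ge c(p,R)\sum_iq_i^2r_i^2\rho_i.$$

*Proof.* Let $\mu=\sum_iq_i\delta_{x_i}$. For a unit vector $u$, the function $b\mapsto G_q(u,-b)$ has second derivative $\mu_u=\sum_iq_i\delta_{u\cdot x_i}$. Choose a smooth $\chi$ that equals $1$ on $[-R,R]$ and is supported in $I=[-R-1,R+1]$. For every test function $\zeta$,

$$\Big|\int\zeta\,d\mu_u\Big|=\Big|\int G_q(u,-b)(\chi\zeta)''\,db\Big|\le C\|G_q(u,-\cdot)\|_{L^2(I)}\|\zeta\|_{H^2}.$$

By duality,

$$\int|\hat\mu(\tau u)|^2(1+\tau^2)^{-2}d\tau\le C\|G_q(u,-\cdot)\|^2_{L^2(I)}.$$

Integrate over $u$. Radial projection maps $S^{p-1}\times I$ onto a band of $S^p$ with Jacobian bounded above and below, and $G_q$ is homogeneous. Polar coordinates therefore give

$$\|G_q\|^2\ge c\int|\hat\mu(\xi)|^2(1+|\xi|)^{-p-3}\,d\xi .$$

Fix a smooth, even $\psi\ge0$ supported in the unit ball with $\|\psi\|_2=1$. Put $F_t=\sum_iq_i\psi((\cdot-x_i)/t)$. Since $\int_0^1t^{p+2}|\hat\psi(t\xi)|^2dt\le C(1+|\xi|)^{-p-3}$, Plancherel's theorem yields

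$$\|G_q\|^2\ge c\int_0^1t^{2-p}\|F_t\|_2^2\,dt. \tag{1}$$

Suppose $t<\rho_i/6$. Only the bumps of $x_i$ and of its nearest neighbor can meet the ball $U_i$ of radius $3t$ about $x_i$.

- If $r_i\ge2t$, the bump of $x_i$ overlaps no other, so $\int_{U_i}F_t^2\ge t^pq_i^2$.
- If $r_i<2t$, both bumps lie in $U_i$. Minimizing over the neighbor's coefficient gives $\int_{U_i}F_t^2\ge t^pq_i^2(1-A^2)$, where $A=\langle\psi,\psi(\cdot-z)\rangle\in[0,1]$ and $|z|=r_i/t<2$. Moreover $1-A=c\int|\hat\psi|^2(1-\cos\xi\cdot z)\,d\xi\ge c|z|^2$, because $\hat\psi$ is bounded below on the unit ball.

In both cases the integral is at least $ct^pq_i^2\min(1,r_i/t)^2$. No point lies in three of these balls, since their centers would be within $6t$ of each other. Substituting in (1),

$$\|G_q\|^2\ge c\sum_iq_i^2\int_0^{\rho_i/6}\min(t,r_i)^2dt\ge c\sum_iq_i^2r_i^2\rho_i.\qquad\square$$

**Lemma A.2.** *Let $x_1,\dots,x_n$ be i.i.d. with $|x_i|\le R$, and suppose their first $d$ coordinates have density at most $1$. With probability $1-\delta$, we have $\|G_q\|\ge cn^{-\alpha}$ whenever $\|q\|_1=1$. On this event, any labels can be fitted at cost $Cn^\alpha$.*

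*Proof.* For $t<1$ we have $P(r_i\le t)\le Cnt^d$ and $P(\rho_i\le t)\le(Cnt^d)^2$. Since $8/3<d$ and $4<2d$, Hölder's inequality gives

$$E[r_i^{-2}\rho_i^{-1}]\le(Er_i^{-8/3})^{3/4}(E\rho_i^{-4})^{1/4}\le Cn^{3/d}.$$

By Markov's inequality, $Z=\sum_ir_i^{-2}\rho_i^{-1}\le Cn^{2\alpha}$ with probability $1-\delta$. Cauchy–Schwarz gives $1\le Z\sum_iq_i^2r_i^2\rho_i$, so Lemma A.1 proves the first claim.

For every probability vector $\lambda$ we thus have $\sup_{|w|=1}|\sum_i\lambda_iy_i\phi(w\cdot\tilde x_i)|\ge cn^{-\alpha}$. The minimax theorem then gives a network of cost $1$ and margin $cn^{-\alpha}$. $\square$

### A.2 Compression

Let $\Theta=\{\theta\in\mathbb R^{d+1}:\|\theta\|_\infty=1\}$ and $S(\theta,s)=\{x\in\Omega:|\theta\cdot\tilde x|\le s\}$. This slab has volume at most $Cs$. Indeed, either one of the first $d$ coordinates of $\theta$ has size at least $1/(2d)$, or the slab is empty for $s<1/2$.

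Suppose $P$ has density at most $1$ on $\Omega$. By the Vapnik–Chervonenkis inequality, with probability $1-1/n$ the empirical measure satisfies

$$P_n(S(\theta,s))\le C\big(s+\sqrt{\log n/n}\big)\quad\text{for all }\theta,s. \tag{2}$$

**Lemma A.3.** *For $M=2^{Jd}$ with $J\ge1$, there is a family $\mathcal H_M$ of at most $e^{CM}$ functions on $\Omega$ with the following property. For each $f\in\mathcal F(1)$ on $\mathbb R^d$, there are a random $h\in\mathcal H_M$ and a function $V\ge0$, constant on dyadic cells of side $2^{-J}$, such that:*

*(i) At each $x$, $|Eh(x)-f(x)|\le CM^{-1-1/d}$. Also, $h(x)-Eh(x)$ is a sum of independent centered terms, each bounded by $CM^{-1-1/d}$, with total variance at most $M^{-2\alpha}V(x)$.*

*(ii) If $\mu(S(\theta,s))\le\Lambda s$ for all $\theta$ and all $s\ge2^{-J}$, then $\int V\,d\mu\le C\Lambda$.*

*Proof.* Write $\phi_\theta(x)=\phi(\theta\cdot\tilde x)$ and $\Theta_j=\Theta\cap2^{-j}\mathbb Z^{d+1}$, so that $|\Theta_j|\le C2^{jd}$.

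For $\theta\in\Theta_j$ with $j\ge1$, move each coordinate that is an odd multiple of $2^{-j}$ by an independent fair $\pm2^{-j}$. This gives $\theta'\in\Theta_{j-1}$ with mean $\theta$. Define the level-$j$ atom as $\phi_\theta-E\phi_{\theta'}$. At level $0$, take the atoms $\phi_\theta$ with $\theta\in\Theta_0$.

A level-$j$ atom is bounded by $(d+1)2^{-j}$. It vanishes outside $S(\theta,(d+1)2^{-j})$, because there all possible values $\theta'\cdot\tilde x$ have the same sign.

Set $J'=J(d+1)$. Normalize the neurons of $f$ to lie in $\Theta$, round them to $\Theta_{J'}$, and telescope along the random roundings. This writes $f$ as $\sum_{j\le J'}f_j$ up to a uniform error $C2^{-J'}=CM^{-1-1/d}$. Each $f_j$ is the mean of a random signed level-$j$ atom, with zero allowed.

Following Maurey's method, replace $f_j$ by an average of $m_j$ independent copies of this atom, where

$$m_j=M2^{4(J-j)}\ \ (j\le J),\qquad m_j=M2^{-(j-J)}\ \ (J<j\le J').$$

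Let $h$ be the sum of these averages, and let $\mathcal H_M$ be the set of all such sums.

With $N_j\le C2^{jd}$ choices per draw, level $j$ has at most $\binom{N_j+m_j}{m_j}$ possible averages. The logarithm of this number is at most $C2^{jd}(1+J-j)$ for $j\le J$, and at most $Cm_j(1+j-J)$ for $j>J$. These bounds sum to at most $CM$. Each summand of $h$ has size at most $C2^{-j}/m_j\le CM^{-1-1/d}$.

Let $p_j(x)$ be the probability that the level-$j$ atom is nonzero somewhere on the cell of $x$. Put

$$V=(d+1)^2M^{2\alpha}\sum_j4^{-j}p_j/m_j.$$

This proves (i). The cells on which a given atom is nonzero lie in a slab $S(\theta,(2d+1)2^{-\min(j,J)})$. Hence $\int p_j\,d\mu\le C\Lambda2^{-\min(j,J)}$, and $\int V\,d\mu\le C\Lambda\sum_j2^{-|j-J|}$. $\square$

**Lemma A.4 (Generalization).** *Suppose $x_\parallel\in\Omega$ has density at most $1$, $|x_\perp|\le\sigma\le1$ and $B\sigma\le K$. The labels are arbitrary, and $x_\perp$ may be absent. For $n\ge3$, with probability $1-2/n$, every fitting $f\in\mathcal F(B)$ satisfies*

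$$P(yf(x)\le1/2)\le C(D,K)\sqrt\zeta,\qquad\zeta=\frac{B^{1/\alpha}+\log n}{n}.$$

*Proof.* Assume $\zeta\le1$ and (2). Put $\eta=\zeta^{1/4}$, $\mu=P+P_n$ and $f_0(x)=f(x_\parallel,0)$.

Take the least admissible $M\ge(B/\eta)^{1/\alpha}$. Since $1/\alpha<2$, we have $M\le Cn\sqrt\zeta\le Cn$. Hence $M^{-1/d}\ge c\sqrt{\log n/n}$, and Lemma A.3(ii) applies to $\mu$. Some member of $B\mathcal H_M$ is therefore within $C\eta$ of $f_0$ in $L^2(\mu)$.

The remainder $f-f_0$ is $B$ times an absolutely convex combination of the functions

$$\phi(w\cdot\tilde x)-\phi\big(w\cdot(x_\parallel,0,1)\big),\qquad|w|=1.$$

These are bounded by $\sigma$ and are $C$-Lipschitz in $w$. Round $w$ to a fixed $\eta/B$-net, which has at most $n^C$ points, and average $\lceil\eta^{-2}\rceil$ random terms. Some such average approximates $f-f_0$ within $C(1+B\sigma)\eta$ in $L^2(\mu)$. The number of possible averages has logarithm at most $C\eta^{-2}\log n\le Cn\sqrt\zeta$.

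So there is a deterministic family of at most $e^{Cn\sqrt\zeta}$ functions that contains, for each $f$, some $h$ with $\|f-h\|_{L^2(\mu)}^2\le C\sqrt\zeta$. By the multiplicative Chernoff bound, with probability $1-1/n$ all its members satisfy

$$P(yh\le3/4)\le2P_n(yh\le3/4)+C\sqrt\zeta .$$

If $f$ fits, then $P_n(yh\le3/4)\le16\|f-h\|^2_{L^2(P_n)}$. Finally, $P(yf\le1/2)\le P(yh\le3/4)+16\|f-h\|_{L^2(P)}^2$. $\square$

**Lemma A.5 (No narrow spikes).** *Fix $K\ge1$, and let $x_1,\dots,x_n$ be uniform on $\Omega$ with $n\ge C(d,K)$. With probability $1-2/n$, every $F\in\mathcal F(Kn^\alpha)$ with $F(x_i)\ge3/4$ for all $i$ satisfies $P(F\ge1/2)\ge c(d,K)$.*

*Proof.* Put $B=Kn^\alpha$. Let $\eta\in(0,1)$ be a small constant chosen below, and take the least admissible $M\ge n(K/\eta)^{1/\alpha}$. For large $n$,

$$BM^{-\alpha}\le\eta,\qquad BM^{-1-1/d}\le\eta n^{-1/3}\le\eta^2,\qquad M^{-1/d}\ge\sqrt{\log n/n}.$$

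Apply Lemma A.3 to $F/B$. By (2), there is $T=T(d)$ such that $E_0=\{V>T\}$ has $P_n(E_0)\le1/4$.

Outside $E_0$, Bernstein's inequality bounds the probability of $|Bh(x)-F(x)|>1/8$ by $p=2e^{-c/\eta^2}$. So we can fix $h$ for which the set $E_1=\{|Bh-F|>1/8\}\setminus E_0$ has $(P+P_n)(E_1)\le2p\le1/4$. The set $A=\{Bh\ge5/8\}\setminus E_0$ then contains at least half of the sample.

Since $E_0$ is a union of cells, $A$ belongs to a deterministic family of at most $e^{CM}$ sets. A fixed set of probability at most $p_0$ contains half of the sample with probability at most $2^np_0^{n/2}$. Take $p_0=\exp(-C'(K/\eta)^{1/\alpha})$ with $C'=C'(d)$ large. A union bound shows that, with probability $1-e^{-n}$, every such $A$ has $P(A)>p_0$.

On $A\setminus E_1$ we have $F\ge1/2$. Because $1/\alpha<2$, a small enough $\eta$ gives $2p\le p_0/2$. Hence $P(F\ge1/2)\ge p_0/2$. $\square$

### A.3 Localization to the Overlap

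For $s\in\{\pm1\}^d$, let $s\odot I^d$ be the cube $I^d$ with its coordinates multiplied by $s$. Call a sample in $\Omega$ *mixed* if each corner $s\odot[1/2,1]^d$ contains both labels. A sample of $N$ uniform points with fair labels is mixed with probability at least $1-Ce^{-cN}$.

**Lemma A.6.** *Let $F=F_1+A$, where $F_1\in\mathcal F(B)$ and $A$ is affine. If $y_iF(x_i)\ge0$ on a mixed sample, then $F\in\mathcal F(CB)$.*

*Proof.* Write $A(x)=u\cdot x+b$, and note that $|F_1|\le CB$ on $\Omega$. A negative point in the corner $\operatorname{sign}(u)$ gives $b+\|u\|_1/2\le CB$. A positive point in the opposite corner gives $b-\|u\|_1/2\ge-CB$. So $|(u,b)|\le CB$, and $A=\phi(A)-\phi(-A)$ has cost at most $CB$. $\square$

**Lemma A.7 (Local certificates).** *Let $Q\subset O$ be a cube of side $\rho$. Condition on the number $N\ge C$ of samples with $x_{i,\parallel}\in Q$. With probability $1-C/N$, there is a probability vector $\lambda^Q$ on these samples such that*

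$$\sum_i\lambda_i^Qy_i\tilde x_{i,\parallel}=0,\qquad\Big|\sum_i\lambda^Q_iy_i\phi(u\cdot x_{i,\parallel}+b)\Big|\le C\rho N^{-\alpha}|u|\quad\text{for all }u,b .$$

*Proof.* Discard $x_\perp$ and rescale $Q$ to $\Omega$. The points are uniform and the labels are fair, so every function $F$ has $P(yF\le1/2)\ge1/2$. Let $B=cN^\alpha$ with $c$ small. By Lemmas A.4 and A.6, with probability $1-C/N$ no member of $\mathcal F(B)+\{\text{affine functions}\}$ fits the sample.

The margin vectors $(y_iF(x_i))_i$ of this class form a symmetric convex set disjoint from $[1,\infty)^N$. A separating hyperplane gives a probability vector $\lambda$ with $|\sum_i\lambda_iy_iF(x_i)|\le1$ on the class. Affine functions can be scaled freely, so $\sum_i\lambda_iy_i\tilde x_i=0$.

A neuron with $|b|>\sqrt d\,|u|$ is affine on $\Omega$ and contributes $0$. Any other neuron contributes at most $|(u,b)|/B\le C|u|/B$. Undoing the rescaling finishes the proof. $\square$

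**Lemma A.8 (Memorizers make errors).** *Fix $K\ge1$. Let $N=\nu n\ge C(d,K,\delta)$ and $B=KN^\alpha/k$, and suppose $B\sigma\le1/4$. With probability $1-\delta$, every fitting $f\in\mathcal F(B)$ has $\mathcal R_0(f)\ge c(d,K)\,\nu$.*

*Proof.* Put $F(x')=f(kx',0)$ for $x'\in\Omega$. Erasing $x_\perp$ changes $f$ by at most $1/4$, so $F$ has margin $3/4$ on the rescaled overlap sample.

A neuron $\phi(ku\cdot x'+b)$ is either affine on $\Omega$ or has $|(ku,b)|\le Ck|u|$. With probability $1-Ce^{-cN}$, the overlap sample is mixed and contains at least $N/4$ positive points. Lemma A.6 then shows that $F$ agrees on $\Omega$ with a member of $\mathcal F(CKN^\alpha)$.

Apply Lemma A.5 to the first $\lfloor N/4\rfloor$ positive points. It gives $F\ge1/2$ on a fraction $c$ of $\Omega$. On the corresponding part of $O$, we have $f>0$ for every admissible $x_\perp$, so all negative examples there are misclassified. They have probability at least $c\nu/2$. $\square$

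### A.4 Proof of Theorem 4.1

**Part (a).** Let $N=\nu n$. With high probability, at most $2^{d+1}N$ samples have $\|x_\parallel\|_\infty\le2k$. After division by $2k$, their on-manifold components have density at most $1$. By Lemma A.2, they are fitted by $F(x_\parallel/2k)$ for some $F\in\mathcal F(CN^\alpha)$.

This network has cost at most $CN^\alpha/k$. When $\|x_\parallel\|_\infty>2k$, its absolute value is at most $CN^\alpha\|x_\parallel\|_\infty/k$. Define

$$U(x)=\sum_{j=1}^d\big[\phi(x_{\parallel,j}-k)-\phi(-x_{\parallel,j}-k)\big].$$

On the support of the data, $yU(x)\ge\phi(\|x_\parallel\|_\infty-k)$. Therefore $F(x_\parallel/2k)+C'N^\alpha U(x)/k$ fits the entire sample when $C'$ is large. The minimum cost is thus at most

$$CN^\alpha/k=C(n/n^*)^\alpha/\sigma. \tag{3}$$

For $n\le cn^*$, Lemma A.8 applies to every fitting network of at most $K$ times this cost.

**Part (b).** Put $\tau=\sigma/k$ and $\gamma=\sigma/\sqrt{1+\sigma^2}$. The network $f^*_\sigma$ fits at cost $1/\gamma$. We construct a probability vector $\lambda$ such that

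$$T(w):=\sum_i\lambda_iy_i\phi(w\cdot\tilde x_i)\quad\text{satisfies}\quad|T(w)|\le\gamma\ \text{ whenever }|w|=1, \tag{4}$$

and we identify the cases of equality.

*Step 1: the certificate.* Let $J$ be the least integer with $\frac34(3/2)^J\ge\log(1/\tau)$. For small $\tau$ we have $2^J\le4\log^2(1/\tau)$. Put $r_j=k(1-2^{-j})$. For $1\le j\le J$, the level-$j$ cubes are

$$Q_{j,s}=s\odot[r_{j-1},r_j]^d,\qquad s\in\{\pm1\}^d .$$

Each contains $\nu n2^{-(j+1)d}\ge c\tau^{-1/\alpha}/\log^{2d}(1/\tau)$ samples in expectation. For small $\tau$, with probability $1-\delta$, every cube contains at least half its expected number and has the certificate of Lemma A.7.

The constant $C\rho N^{-\alpha}$ in that lemma is then at most

$$Ck(\nu n)^{-\alpha}2^{j(d+1)/2}\le\gamma_j:=\varepsilon\sigma2^{jd}.$$

Here $\varepsilon$ can be made as small as we wish by increasing the constant in $n\ge Cn^*$.

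Let $\omega_j\propto\exp(-(3/2)^j)$ be probability weights on $\{1,\dots,J\}$, and define

$$\lambda=\sum_{j,s}2^{-d}\omega_j\lambda^{Q_{j,s}},\qquad\Gamma_i=\sum_{j\ge i}\omega_j\gamma_j,\qquad q_i=2^{-d-1}\omega_{i+1}\quad(0\le i<J).$$

Note that $q_0\ge c(d)$. Since $\sum_j2^{jd}\exp(-\frac14(3/2)^j)$ converges, $\Gamma_i\le C\varepsilon\sigma\exp(-\frac34(3/2)^i)$. For small $\varepsilon$ and $\sigma$, it follows that

$$\sigma^2<q_0,\qquad\Gamma_1\le\frac{q_0\sigma}2,\qquad\Gamma_i<\gamma\sqrt{q_i}\ \ (1\le i<J),\qquad\Gamma_J<\frac{\gamma\tau}{4\sqrt d}. \tag{5}$$

*Step 2: one cube.* Write a unit vector as $w=(u,w_\perp,b)$. Put $v=e\cdot w_\perp$, $t=v\sigma$ and $z(x)=u\cdot x_\parallel+b$. A level-$j$ cube $Q$ contributes

$$T_Q=\sum_i\lambda_i^Qy_i\,\phi\big(z(x_i)+ty_i\big).$$

Each label has mass $1/2$ under $\lambda^Q$, and $\sum_i\lambda_i^Qy_iz(x_i)=0$. We have three bounds:

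$$T_Q\le\phi(t)+\gamma_j|u|, \tag{6}$$

$$T_Q\le t\quad\text{if }z\ge-t\text{ on }Q, \tag{7}$$

$$T_Q\le\tfrac12\phi\big(t+\max\nolimits_Qz\big). \tag{8}$$

For (6), use $y\phi(z+ty)\le y\phi(z)+\phi(t)$ and Lemma A.7. For (7), the positive samples lie in the linear range of $\phi$, and the negative samples satisfy $-\phi(z-t)\le t-z$. For (8), drop the negative samples.

*Step 3: the easy neurons.* If $v\le1/2$, then (6) gives $T\le\sigma/2+\Gamma_1<\gamma$. From now on assume $v>1/2$.

Let $s=-\operatorname{sign}(u)$, breaking ties arbitrarily. Then $z\le b$ on $Q_{1,s}$. If $b\le0$, use (8) on this cube and (6) on the others. By (5),

$$T\le(1-q_0)\sigma+\Gamma_1\le(1-q_0/2)\sigma<\gamma .$$

So assume also that $b>0$.

*Step 4: the remaining neurons.* If $b<t$, then (8) gives $T_{Q_{1,s}}\le t-(t-b)/2$. Since $q_0\ge\sigma^2/(1+\sigma^2)$, Cauchy–Schwarz gives

$$t-q_0\phi(t-b)\le\frac{\sigma(v+\sigma b)}{1+\sigma^2}\le\gamma\sqrt{v^2+b^2}\le\gamma\Big(1-\frac{|u|^2}2\Big). \tag{9}$$

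Suppose first that $z\ge-t$ on every cube. Then (7) and (9) give $T\le\gamma$. Equality forces $w=w_+:=(0,e,\sigma)/\sqrt{1+\sigma^2}$.

Otherwise, let $i$ be the first level containing a point where $z<-t$. This point lies in $[-r_i,r_i]^d$. Since $b>0$, we get $|u|\ge t/(k\sqrt d)\ge\tau/(2\sqrt d)$. Use (7) below level $i$ and (6) from level $i$ on, keeping the improvement on $Q_{1,s}$ when $b<t$.

If $i=J$, then (5) and (9) give

$$T\le\gamma-\gamma|u|^2/2+\Gamma_J|u|<\gamma .$$

If $i<J$, then on the whole cube $Q_{i+1,s}$ we have $z\le b-r_i\|u\|_1<0$. By (8), this cube contributes at most $t/2$. Therefore

$$T\le\gamma-\frac{\gamma|u|^2}2-\frac{\sigma q_i}2+\Gamma_i|u|\le\gamma-|u|\big(\gamma\sqrt{q_i}-\Gamma_i\big)<\gamma,$$

by the arithmetic–geometric mean inequality and (5).

Replacing $(y,e)$ by $(-y,-e)$ shows that $-T\le\gamma$, with equality only at $w_-=(0,-e,\sigma)/\sqrt{1+\sigma^2}$. This proves (4).

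*Step 5: uniqueness.* For any fitting network,

$$1\le\sum_i\lambda_iy_if(x_i)=\sum_ja_jT(w_j)\le\gamma\sum_j|a_j||w_j|.$$

At the optimal cost $1/\gamma$, every nonzero neuron must point along $w_+$ with $a_j>0$, or along $w_-$ with $a_j<0$. Hence

$$f=A\,\phi(e\cdot x_\perp+\sigma)-A'\phi(\sigma-e\cdot x_\perp),\qquad A+A'=1/\sigma .$$

Fitting both labels requires $A,A'\ge1/(2\sigma)$, so $f=f^*_\sigma$. Its sign is the sign of $e\cdot x_\perp$, which gives the claim about the risk. $\square$

### A.5 Proof of Theorem 4.2

Let $R=\sqrt{d+2}$, so that $|\tilde x_i|\le R$.

*Step 1: a comparator.* Let $q_i=\lambda_iy_i$, where $\lambda$ is a probability vector. Lemma A.2 gives $\|G_q\|\ge cn^{-\alpha}$. Also,

$$G_q(w)-G_q(-w)=w\cdot\sum_i\lambda_iy_i\tilde x_i,$$

and this last vector has norm at least $\beta\sigma$. Hence $\|G_q\|\ge\gamma_0:=c/B_n$ for every $\lambda$, and we may assume $\gamma_0\le1$.

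Let $G$ be the element of least norm in this convex set, and put $\psi=G/\|G\|$. Then $E\psi^2=1$ and $|\psi|\le R/\gamma_0$. Minimality gives $E[\psi(w)y_i\phi(w\cdot\tilde x_i)]\ge\gamma_0$ for every $i$.

Set $\bar a_j=\psi(w_j(0))/\sqrt m$ and $H=\gamma_0\sqrt m/8$. The width assumption makes $H$ a large multiple of $\log n$. By Bernstein's inequality, with probability at least $1-(n+1)e^{-cm\gamma_0^2}$, we have $|\bar a|\le2$ and the network $(\bar a,W(0))$ has margin at least $4H$.

*Step 2: reaching a large margin.* Consider the initial interval on which $L\ge e^{-2H}$ and $\|W-W(0)\|_F\le H/(2R)$. There $(\bar a,W)$ has margin at least $3H$, so $L(\bar a,W)\le L(a,W)/2$. Convexity in $a$ gives

$$\frac d{dt}|a-\bar a|^2\le2\big(L(\bar a,W)-L(a,W)\big)\le-L .$$

Thus $|a|\le5$ and $\int L\,dt\le9$. Since $|\ell'|\le\ell$, we have $\|\dot W\|_F\le R|a|L$. Therefore $\|W-W(0)\|_F\le45R<H/(2R)$.

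It follows that the interval ends at a finite time $t_0$ with $L\le e^{-2H}$. (Take $t_0=0$ if this holds initially.) Put $\Phi=\ell^{-1}(nL)$, so that $\Phi\le\min_iz_i$. At time $t_0$ we have $\Phi\ge H$ and $\|W\|_F\le2\sqrt m$. Hence

$$\frac{\Phi}{|a|\,\|W\|_F}\ge\frac{\gamma_0}{80}. \tag{10}$$

*Step 3: keeping it.* The chain rule holds almost everywhere, because an absolutely continuous function has derivative zero almost everywhere on its zero set. So $-\dot L=|\dot a|^2+\|\dot W\|_F^2$, and $\Phi\ge H$ for all $t\ge t_0$.

Put $p=\frac1n\sum_i|\ell'(z_i)|z_i>0$. Homogeneity gives $\langle a,\dot a\rangle=\langle W,\dot W\rangle=p$. Therefore

$$-\dot L\ge\frac{p^2}{|a|^2}+\frac{p^2}{\|W\|_F^2}=p\,\frac d{dt}\log\big(|a|\,\|W\|_F\big).$$

We have $|\ell'|=1-e^{-\ell}$, and $s\mapsto1-e^{-s}$ is subadditive. Together with $z_i\ge\Phi$, this gives $np\ge\Phi|\ell'(\Phi)|$. Since $\dot\Phi=-n\dot L/|\ell'(\Phi)|$, we obtain

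$$\frac d{dt}\log\Phi\ge\frac d{dt}\log\big(|a|\,\|W\|_F\big).$$

Thus (10) holds for all $t\ge t_0$. The cost of $f_t$ is at most $|a|\,\|W\|_F$, so $\bar f_t=f_t/\min_iz_i$ fits at cost at most $CB_n$.

*Step 4: conclusions.* Suppose a network of cost $c'B_n$ fits, with $c'\le1/4$. Erasing $x_\perp$ changes it by at most $1/4$, so $P(yf\le1/2)\ge\nu/2$. This contradicts Lemma A.4 when $c'$ is small and $n$ is large. This completes (a).

If $n\le c\sigma^{-1/\alpha}=c\kappa^{d/(d+3)}$, apply Lemma A.8 to $\bar f_t\in\mathcal F(Cn^\alpha)$. This gives (b).

Finally, apply Lemma A.4 with $B=C/\sigma$. A point with $y\bar f_t(x)>1/2$ is robust at radius $1/(2B)$, which gives (c). The lemmas are uniform over $\mathcal F(B)$, so one event covers all times. $\square$

### A.6 Proof of Corollary 5.1

Below the threshold, (3) gives a network that fits in the original sense at cost $B\le C(n/n^*)^\alpha/\sigma\le1/\sigma$. Its margin on the $\epsilon$-balls is at least $1-B\epsilon\ge1/2$, so twice this network satisfies the new constraints. Lemma A.8 now gives (a) as before.

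For (b), the new constraints include the points $(x_{i,\parallel},\,y_i(\sigma-\epsilon)e)$. These form a sample from the model with $\sigma-\epsilon$ in place of $\sigma$, whose threshold is at most $4n^*$. By Theorem 4.1(b), $f^*_{\sigma-\epsilon}$ is the unique least-cost network fitting those points. It satisfies the remaining constraints too, so it is the unique solution. $\square$
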